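# Deciding Equivalence of Unambiguous Equal Matrix Grammars of Order Two without Structural Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

An equal matrix grammar of order two writes two consecutive parts of a string in parallel, and the string does not show where the first part ends. We prove that two unambiguous grammars of order two which generate different languages differ on a string of length polynomial in their sizes. Hence their equivalence is decidable, in randomized polynomial time. The length bound holds more generally for grammars of order two weighted in any field, provided that every cycle of rules writes a terminal. We also show that it is decidable whether an unambiguous grammar of order two generates a regular set. The equivalence test is applied to learning *t*-even grammars. Orders three and higher are left open.

## 1 Introduction

The equal matrix grammars of Siromoney [12] rewrite several right linear components in step and concatenate the results. They are thus multitape automata from which the borders between the tapes have been erased [8]. Takada [13] reduced their learning to the learning of regular control sets when structural information fixes the derivation of each string. Without this information one language has many control sets, and he observed that there seems to be no effective way to fix one. This leads to a basic question: can we tell whether two control sets, or two grammars, describe the same language? A teacher must do so in order to answer an equivalence query.

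For ambiguous grammars the question is undecidable already at order two, by Griffiths' theorem on transducers [6]. For unambiguous grammars whose components are separated by a marker, it is decidable by the theorem of Harju and Karhumäki [7]. For a fixed order, that case has randomized [15] and deterministic [2] polynomial time algorithms. These results do not apply to unmarked strings, which two grammars may divide at places arbitrarily far apart. Agreement up to a given length can be checked by identity testing, as in [10] for context-free grammars, but one must know what length suffices. We know of no earlier bound or decision procedure for the unmarked case.

We solve the problem for order two by proving a polynomial bound (Theorems 6.1 and 6.2). We also show that regularity is decidable for unambiguous grammars of order two (Theorem 7.2). This class contains the copy language $\{zz\mid z\in\{a,b\}^*\}$, which is not context-free. In particular, contrary to a remark in [13], it is not contained in the linear languages.

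The proof obtains a substitute for structural information from the strings themselves. We pump a prefix of the string and, independently, a factor inside it. Certain poles of the resulting generating function come only from derivations which write these two pieces at the same time. Such a pole marks a position in the second component, so the theorem of Harju and Karhumäki applies to it. We then show that if all these poles are absent, the multiplicities are computed by a one-tape automaton.

Generic matrices were used for multitape automata by Worrell [15]. Expansion about a matrix point is a standard device for noncommutative rational functions [14]. The dimension of our matrices comes from a theorem of Derksen and Makam [4].

## 2 Preliminaries

Let $\Sigma$ be a nonempty finite alphabet, $\lambda$ the null string, and $F$ a field. An *equal matrix grammar of order two* (2-EMG) $G$ has finitely many matrix rules of the forms
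$$[S\to u_1U_1u_2U_2],\qquad [U_1\to u_1V_1,\ U_2\to u_2V_2],\qquad [U_1\to u_1,\ U_2\to u_2],$$
where $u_i\in\Sigma^*$ and $U_i,V_i$ are nonterminals of the $i$-th component. Its size $|G|$ is the total length of its rules. It is *unambiguous* if no terminal string has two derivations. It is *proper* if every cycle of rules of the second form writes a terminal. An unambiguous grammar becomes proper when its useless rules are removed.

In a *weighted* 2-EMG each rule has a weight in $F$, and the weight of a derivation is the product of the weights of its rules. For proper $G$, let $f_G(w)$ be the sum of the weights of the derivations of $w$. If $G$ is unambiguous and all weights are 1, then $f_G$ is the characteristic function of $L(G)$.

A *series* is a function $h$ on $\Sigma^*$ with scalar or matrix values. We extend it linearly to the polynomials $F\langle\Sigma\rangle$. We also write it as $\sum_wh(w)y_w$, in noncommuting variables $y_a$ $(a\in\Sigma)$. For any tuple $(X_a)_{a\in\Sigma}$, $X_w$ denotes the product along $w$.

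A series has *size* at most $n$ if it equals $\kappa(1-\sum_a\nu_ay_a)^{-1}\gamma$ for constant matrices $\kappa,\gamma$ and $n\times n$ matrices $\nu_a$. We use the following standard facts [3].

- The size of a sum or product is at most the sum of the sizes.
- Inverting a $p\times p$ series with invertible constant term increases the size by at most $p$.
- The least size of a scalar series is its *rank*, the rank of the matrix $(h(uv))_{u,v}$.
- A series of rank at most $n$ which vanishes on the strings of length less than $n$ is zero.

A *2-series of dimension* $s$ is a function $g$ on $\Sigma^*\times\Sigma^*$ given by a row $\alpha$, a column $\beta$ and $s\times s$ matrices $A_a,B_a$. Each interleaving of $u$ and $v$ gives a product, in which a letter $a$ of $u$ contributes $A_a$ and a letter $a$ of $v$ contributes $B_a$. The value $g(u,v)$ is the sum of these products, multiplied by $\alpha$ on the left and $\beta$ on the right. In other words, $g$ is computed by a weighted two-tape automaton with $s$ states.

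We need two known results.

**Proposition 2.1** ([7]; see also [15]) *A 2-series of dimension $s$ over a field is zero if it vanishes on all pairs of total length less than $s$.*

The argument of [7] is valid over every field. The algebra of the monoid $\Sigma^*\times\Sigma^*$ embeds in a division ring. The part of $g$ of total length $n$ is $\alpha T^n\beta$ for an $s\times s$ matrix $T$ over this algebra, and every row $\alpha T^n$ is a left linear combination of the first $s$ such rows.

A tuple of matrices is *generic* if its entries are distinct commuting indeterminates.

**Proposition 2.2** ([4]; see also [9]) *Let $L_0$ and $L_a$ $(a\in\Sigma)$ be $\ell\times\ell$ matrices over an infinite field. There is an integer $\rho$, the noncommutative rank, such that $L_0\otimes1+\sum_aL_a\otimes Y_a$ has rank at most $\rho D$ for every tuple $Y$ of $D\times D$ matrices over an extension field. Equality holds if $Y$ is generic and $D\ge\ell$.*

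A tuple $Y$ is *admissible* if its entries are polynomials in commuting indeterminates and its matrices become strictly upper triangular when these indeterminates are set to zero. Generic tuples are admissible. For admissible $Y$, the sum $h|_Y=\sum_wh(w)\otimes Y_w$ is a matrix of formal power series, and evaluation respects products. Ranks are taken over the field of fractions.

## 3 Representation by Merges

**Definition** The *merge* of a 2-series $g$ is the series $f(w)=\sum_{uv=w}g(u,v)$.

**Lemma 3.1** *For proper weighted 2-EMGs $G$ and $G'$, the series $f_G-f_{G'}$ is the merge of a 2-series of dimension $O(|G|+|G'|)$.*

*Proof.* Take as states $S$, a final state, and the pairs of nonterminals occurring in the rules of $G$. Replace each rule by a path of the same weight which reads $u_1$ on the first tape and then $u_2$ on the second. The transitions which read nothing form no cycle, so they can be eliminated. The merge of the resulting 2-series is $f_G$. Do the same for $G'$ and take the direct sum with a change of sign. □

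**Example** Let one grammar write a letter in each component at every step, and let another write two letters in the first component and none in the second. Both generate the strings of even length unambiguously, but their two-tape relations have only $(\lambda,\lambda)$ in common. Thus a nonzero 2-series can have merge zero.

From now on, $f$ is the merge of a 2-series $g$ given by $(\alpha,A,B,\beta)$, of dimension $s$. A number is called *small* if it is bounded by a polynomial in $s$ and $|\Sigma|$ which depends on neither $g$ nor $F$.

**Lemma 3.2** *Suppose that $f$ vanishes on the strings of length less than $sD^2$. Then $\sum_{|w|=n}f(w)X_w=0$ for every $n$ and every tuple $X$ of $D\times D$ matrices over a commutative $F$-algebra.*

*Proof.* Put
$$T_X=\sum_aA_a\otimes X_a\otimes1+\sum_aB_a\otimes1\otimes X_a. \tag{1}$$
Then
$$(\alpha\otimes1\otimes1)\,T_X^n\,(\beta\otimes1\otimes1)=\sum_{|u|+|v|=n}g(u,v)\,X_u\otimes X_v.$$
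The linear map which multiplies the two tensor factors sends this to the sum in the statement. By the Cayley–Hamilton theorem these sums satisfy a linear recurrence of order $sD^2$. The first $sD^2$ of them are zero. □

## 4 A Pumping Polynomial

In this section we choose a polynomial $\pi$ to be pumped at the left end of a string, and compute its effect on $f$. The first lemma is the usual reduction modulo an ideal of finite codimension (compare [3]).

**Lemma 4.1** *There are a set $W$ of at most $s^2+1$ strings of length at most $s^2$, and polynomials $p_1,\dots,p_m$ with $1\le m\le|\Sigma|(s^2+1)$, with the following properties.*

1. *Each $p_i$ has at most $s^2+2$ terms, degree at most $s^2+1$, and no constant term. It becomes zero when $A_a$ is substituted for each letter $a$.*
2. *If $P$ is the span of the $p_i$, then for every $r\ge1$,*
$$F\langle\Sigma\rangle=\sum_{0\le j<r}P^j\,\mathrm{span}(W)+P^rF\langle\Sigma\rangle. \tag{2}$$

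*Proof.* The polynomials which have no constant term and vanish at $A$ form an ideal $I$ of codimension at most $s^2+1$. Choose a basis $W$ of strings modulo $I$ greedily, in length-lexicographic order. It contains $\lambda$ and is closed under prefixes, which gives the length bound.

For each $w\in W$ and letter $a$ with $wa\notin W$, subtract from $wa$ its expression in the basis $W$. These differences are the $p_i$. The space $\mathrm{span}(W)+PF\langle\Sigma\rangle$ contains $\lambda$ and is closed under right multiplication by letters. This proves (2) for $r=1$, and iteration gives the rest. □

Put $r=s+1$. Let $K$ be obtained from $F$ by adjoining indeterminates $z_{ji}$, and put
$$\pi_j=\sum_{i=1}^mz_{ji}p_i\quad(1\le j\le r),\qquad \pi=\pi_1\cdots\pi_r.$$
Let $\Delta=(1-\sum_aB_ay_a)^{-1}$. Let $\mu$ be the $K$-algebra homomorphism from $K\langle\Sigma\rangle$ to the $s\times s$ series defined by $\mu(a)=\Delta A_a$. Then
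$$\sum_vg(u,v)y_v=\alpha\mu(u)\Delta\beta.$$
We put $E=\mu(\pi)$. This series has small size, and its constant term is zero by Lemma 4.1(1).

**Lemma 4.2** *There are a small positive integer $d$ and an integer $\rho$ such that:*

1. *$E|_Y$ has rank at most $\rho D$ for every admissible $D\times D$ tuple $Y$;*
2. *for a generic $d\times d$ tuple $Y$, both $E|_Y$ and its square have rank $\rho d$.*

*Proof.* For $0\le j\le r$, write $E_j=\mu(\pi_1\cdots\pi_j)$ as $\kappa(1-\sum\nu_ay_a)^{-1}\gamma$ with small size $n_j$. At an admissible $D\times D$ tuple $Y$, the linear matrix
$$\begin{pmatrix}1-\sum\nu_ay_a&\gamma\\ \kappa&0\end{pmatrix}$$
has rank $n_jD+\operatorname{rank}E_j|_Y$. Proposition 2.2 therefore gives a small $d$ and integers $\rho_j$ such that $\operatorname{rank}E_j|_Y\le\rho_jD$, with equality for generic $d\times d$ tuples. We have $s=\rho_0\ge\dots\ge\rho_{s+1}\ge0$. Hence $\rho_j=\rho_{j+1}$ for some $j\le s$. Call this value $\rho$.

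Let $Y$ be a generic $d\times d$ tuple, and put $N_i=\mu(\pi_i)|_Y$ with indices modulo $r$. A product of $j$ or $j+1$ consecutive $N_i$ involves distinct $\pi_i$. By symmetry of the indeterminates it has rank $\rho d$. Apply Frobenius' inequality
$$\operatorname{rank}(UVV')\ge\operatorname{rank}(UV)+\operatorname{rank}(VV')-\operatorname{rank}V,$$
with $V$ a product of $j$ consecutive factors and $V'$ the next factor. By induction, every longer consecutive product has rank $\rho d$. This proves statement 2, and shows that $\rho_r=\rho$, which gives statement 1. □

**Definition** Let $\tau$ be a commuting indeterminate. Define series $\Phi$ and $H$, and a linear operator $\Gamma$ on rows of $s$ series, by
$$\Phi(w)=\sum_{n\ge0}\tau^nf(\pi^nw),\qquad H=(1-\tau E)^{-1},\qquad \Gamma(Z)=\sum_{u\in\Sigma^*}y_u\,Z\,\mu(u)\Delta\beta.$$

**Lemma 4.3** *We have*
$$\Phi=\Gamma(\alpha H)+\sum_i\varphi_i(\tau)\,\xi_iH\xi_i'. \tag{3}$$
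*Here the number of terms is small, and $\xi_i,\xi_i'$ are row and column series over $K$ of small size. There is $q\in K[\tau]$ with $q(0)=1$ such that $q$ and all $q\varphi_i$ are polynomials in $K[\tau]$ of small degree.*

*Proof.* For a string $x$, separate the divisions of $xw$ according to whether the first part contains all of $x$:
$$\sum_wf(xw)y_w=\Gamma(\alpha\mu(x))+\sum_{x=uv,\ v\ne\lambda}\ \sum_wg(u,vw)y_w.$$
Extend this linearly to $x=\sum\tau^n\pi^n$. The first term becomes $\Gamma(\alpha H)$. Call the second term $\Theta$.

The polynomial $\pi$ is computed by a small acyclic weighted automaton with one source and one sink, in which every transition reads a letter. Identify the source and sink as state 1, and multiply the transitions entering it by $\tau$. Let $X_a$ be the resulting transition matrices. Then $\sum_x(X_x)_{11}\,x=\sum\tau^n\pi^n$. Cutting a path at its first and last entries into state 1 gives
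$$\sum_x(X_x)_{ij}\,\mu(x)=\mu(o_{ij})+\tau\,\mu(o_i')\,H\,\mu(o_{1j}). \tag{4}$$
Here $o_{ij}$ describes the paths from $i$ to $j$ with no transition entering 1, and $\tau o_i'$ describes the paths from $i$ up to their first entry into 1. These polynomials have small acyclic automata, so their images under $\mu$ have small size.

Cut an interleaving of $u$ and $vw$ just after the last letter of $v$. Let $\eta(u',v)$ be $\alpha$ times the sum of the products for those interleavings of $u'$ and $v$ which end in a letter of $v$. Then
$$\Theta=\sum_{i,j}\eta_{ij}\Bigl(\sum_x(X_x)_{ij}\,\mu(x)\Bigr)\Delta\beta,\qquad
\eta_{ij}=\sum_{u',\ v\ne\lambda}(X_{u'})_{1i}(X_v)_{j1}\,\eta(u',v).$$
With $T_X$ as in (1), the entries of the rows $\eta_{ij}$ are entries of
$$(\alpha\otimes1\otimes1)(1-T_X)^{-1}\sum_aB_a\otimes1\otimes X_a.$$
The matrix $T_X$ is small, has degree at most one in $\tau$, and is nilpotent at $\tau=0$. Thus $q=\det(1-T_X)$ satisfies $q(0)=1$, and $q$ and the entries of $q\eta_{ij}$ are polynomials of small degree. Substituting (4), and using $1=H-\tau HE$ in its first term, gives (3). □

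## 5 Poles as Structural Information

Since $E$ has no constant term, the usual loop construction gives a small representation
$$H=\kappa\Bigl(1-\sum_a\nu_ay_a\Bigr)^{-1}\gamma$$
whose entries have degree at most one in $\tau$. Indeed, if $(\kappa^0,\nu^0,\gamma^0)$ represents $E$, then $\kappa^0\gamma^0=0$ and
$$H=1+\tau\kappa^0\Bigl(1-\sum_a\nu^0_a(1+\tau\gamma^0\kappa^0)y_a\Bigr)^{-1}\gamma^0.$$

Let $Y$ be a generic $d\times d$ tuple, with $d$ from Lemma 4.2. We write $K[[Y]]$ for the power series in its entries. Put
$$\delta=\det\Bigl(1-\sum_a\nu_a\otimes Y_a\Bigr).$$
This is a polynomial of small degree in $\tau$, and it equals 1 at $Y=0$. Consequently, *no root of $\delta$ in $\tau$ is algebraic over $K$*.

**Definition** For strings $b,c$, put
$$\Phi[b,c]=\sum_{v\in\Sigma^*}\Phi(bvc)\,Y_v.$$
The pair $(b,c)$ is *tame* if $q\,\Phi[b,c]$ is a polynomial in $\tau$.

**Lemma 5.1** *For all $b,c$, the matrix $q\delta\,\Phi[b,c]$ is a polynomial in $\tau$. Moreover, there is a small $n_0$ such that, if all pairs of total length less than $n_0$ are tame, then all pairs are tame.*

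*Proof.* By (3), $q\Phi(w)$ is a sum of a small number of expressions
$$\psi(\tau)\sum_{w=w_1w_2w_3}h(w_2)\,e(w_1,w_3), \tag{5}$$
where $\psi\in K[\tau]$, $h$ is an entry of $H$, and $e$ is a 2-series over $K$ of small dimension. For the term $\Gamma(\alpha H)$, the 2-series $e$ is $g$ with another initial vector. For the other terms, it is the product of an entry of $\xi_i(w_1)$ and an entry of $\xi_i'(w_3)$.

Put $w=bvc$, multiply by $Y_v$, and sum over $v$. We split the result as
$$q\,\Phi[b,c]=\Psi_0(b,c)+\Psi_1(b,c).$$
The part $\Psi_0$ collects the factorizations with $|w_1w_2|<|b|$ or $|w_1|>|bv|$. In these, $w_2$ is a factor of $b$ or of $c$. Hence $\Psi_0(b,c)$ is a polynomial in $\tau$ over $K[[Y]]$.

Each remaining factorization has a unique description
$$b=b'b'',\quad v=v_1v_2v_3,\quad c=c'c'',\qquad w_1=b'v_1,\quad w_2=b''v_2c',\quad w_3=v_3c'',$$
subject to two conditions: $v_1=\lambda$ if $b''\ne\lambda$, and $v_3=\lambda$ if $c'\ne\lambda$. We distinguish four cases according to whether $b''$ and $c'$ are null.

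Let $\kappa_h,\gamma_h$ be the row of $\kappa$ and the column of $\gamma$ belonging to $h$. Summing over $v_2$ gives
$$\sum_{v_2}h(b''v_2c')(Y_{v_2})_{ij}=\kappa_h\nu_{b''}\,Q_{ij}\,\nu_{c'}\gamma_h,$$
where $Q_{ij}$ is a block of $(1-\sum\nu_a\otimes Y_a)^{-1}$. In particular $\delta Q_{ij}$ is polynomial. Therefore the $(i_0,j_0)$ entry of $\delta\Psi_1$ is a combination, with coefficients in $K[Y][\tau]$, of a small number of sums
$$\sum(\nu_{c'}\gamma_h)_l\cdot\bigl((Y_{v_1})_{i_0i}\,(Y_{v_3})_{jj_0}\,e(b'v_1,v_3c'')\bigr)\cdot(\kappa_h\nu_{b''})_k. \tag{6}$$
In each sum the indices $i,j,k,l$ and one of the four cases are fixed.

A small two-tape automaton computes (6) on input $(b,c)$ in three phases.

1. It reads $c'$ on the second tape with the matrices $\nu_a$.
2. It simulates the automaton for $e$ on $(b'v_1,v_3c'')$. The letters of $b'$ and $c''$ are read from the tapes. Those of $v_1$ and $v_3$ are supplied by two copies of the $d$-state automaton $Y$, by the product construction.
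3. It reads $b''$ on the first tape with the matrices $\nu_a$.

The steps of phase 2 which read nothing have weights that are linear forms in the entries of $Y$ and do not involve $\tau$. They can therefore be eliminated over $K(Y)$. Thus each entry of $\delta\Psi_1$ is a 2-series of small dimension over the ring $K(Y)[\tau]$. This proves the first assertion.

The pair $(b,c)$ is tame exactly when $\delta$ divides the polynomial $\delta\Psi_1(b,c)$. This is automatic if $\delta$ has degree zero in $\tau$. Otherwise, substitute the companion matrix of $\delta$ for $\tau$ in the automata just constructed. Divisibility becomes the vanishing at $(b,c)$ of certain 2-series over $K(Y)$, whose dimension is larger by the factor $\deg_\tau\delta$ and hence still small. Proposition 2.1 completes the proof. □

We next insert a block in every gap of a string $w=a_1\cdots a_n$. For independent generic $d\times d$ tuples $Y^{(0)},\dots,Y^{(n)}$ and a series $h$, put
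$$h\langle w\rangle=\sum_{v_0,\dots,v_n}h(v_0a_1v_1\cdots a_nv_n)\otimes Y^{(0)}_{v_0}\cdots Y^{(n)}_{v_n}.$$
This is the $(0,n)$ block of $h|_{Y^w}$ for the following admissible tuple $Y^w$. The matrix $Y^w_a$ has diagonal blocks $Y^{(j)}_a$, an identity block at $(j-1,j)$ when $a_j=a$, and zero blocks elsewhere.

**Lemma 5.2** *If all pairs are tame, then $q\,\Phi\langle w\rangle$ is a polynomial in $\tau$ for every $w$.*

*Proof.* Let $\delta_j$ be $\delta$ at $Y^{(j)}$. By block triangularity, $\delta_0\cdots\delta_n\,H|_{Y^w}$ is a polynomial in $\tau$. By (5), so is
$$N=q\,\delta_0\cdots\delta_n\,\Phi\langle w\rangle.$$

Fix $j$ and expand in the entries of the tuples $Y^{(i)}$ with $i\ne j$. Each coefficient of an entry of $\Phi\langle w\rangle$ is a finite linear combination of entries of matrices $\Phi[b,c]$, formed with $Y^{(j)}$. By tameness, each coefficient of $N/\delta_j$ is a polynomial in $\tau$. Its degree is at most $\deg_\tau N$, because $\delta_j$ does not involve the variables in which we expand. Hence $N/\delta_j$ is itself a polynomial in $\tau$.

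The $\delta_j$ are pairwise coprime. Indeed, a common root of $\delta_i$ and $\delta_j$ would be algebraic over both $K(Y^{(i)})$ and $K(Y^{(j)})$, and therefore over $K$. So their product divides $N$. □

**Lemma 5.3** *There is a small $n_1$ such that, if all pairs are tame, then every series $w\mapsto f(p_{i_1}\cdots p_{i_r}w)$ has rank at most $n_1$.*

*Proof.* Let $\Omega$ be the field of fractions of $K[[Y]]$. Set all $Y^{(j)}$ equal to $Y$, and put $\tilde h=\sum_wh\langle w\rangle y_w$. This is the result of substituting $Y_a+y_a$ for $y_a$ in $h$. The substitution respects products, and it turns a series of size $n$ into one of size at most $nd$ over $\Omega$. By Lemma 5.2, every coefficient of $q\tilde\Phi$ is a polynomial in $\tau$.

*Step 1: a factorization of $\tilde E$.* The constant term $E|_Y$ of $\tilde E$ has rank $\rho d$. After permuting rows and columns we can write
$$\tilde E=\begin{pmatrix}E_{11}&E_{12}\\E_{21}&E_{22}\end{pmatrix},$$
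where $E_{11}$ is $\rho d\times\rho d$ with invertible constant term. Empty blocks are allowed. Put $J=E_{22}-E_{21}E_{11}^{-1}E_{12}$.

For $w=a_1\cdots a_n$ and a series $k$, let $[k]_w$ be the upper triangular block matrix with $(i,j)$ block $k(a_{i+1}\cdots a_j)$ for $0\le i\le j\le n$. This operation respects sums and products, so
$$\operatorname{rank}[\tilde E]_w=(n+1)\rho d+\operatorname{rank}[J]_w.$$
Up to the order of rows and columns, $[\tilde E]_w$ is $E|_{Y^w}$. By Lemma 4.2(1) its rank is at most $(n+1)\rho d$. Hence $[J]_w=0$ for every $w$, and $J=0$.

We thus have
$$\tilde E=CR,\qquad C=\begin{pmatrix}E_{11}\\E_{21}\end{pmatrix},\qquad R=\begin{pmatrix}1&E_{11}^{-1}E_{12}\end{pmatrix}.$$
Undo the permutations in $C$ and $R$, and put $M=RC$. The series $C,R,M$ have small size over $\Omega$. Since $\tilde E^2=CMR$, Lemma 4.2(2) shows that the constant term $M_0$ of $M$ is invertible.

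The eigenvalues of $M_0$ are the nonzero eigenvalues of $E|_Y$. None is algebraic over $K$: an identity $\det(\theta-E|_Y)=0$ with $\theta$ algebraic over $K$ gives $\theta=0$ on setting $Y=0$. It follows that $q(M^{-1})$ is invertible. So each $\varphi_i(M^{-1})$ is defined and has small size.

*Step 2: partial fractions.* We have $\tilde H=1+\tau C(1-\tau M)^{-1}R$. Let $\varphi$ be $1$ or one of the $\varphi_i$. The expression
$$q(\tau)\bigl(\tau\varphi(\tau)-M^{-1}\varphi(M^{-1})\bigr)$$
is a polynomial in $\tau$ whose coefficients commute with each other and with $M$. It vanishes at $\tau=M^{-1}$, so it is divisible by $1-\tau M$. Therefore
$$\varphi(\tau)\tilde H=\frac{\text{polynomial in }\tau}{q(\tau)}+H_\varphi,\qquad H_\varphi=C\,\varphi(M^{-1})M^{-1}(1-\tau M)^{-1}R. \tag{7}$$

For a $d\times sd$ series $Z$, put
$$\tilde\Gamma(Z)=\sum_u\widetilde{y_u}\;Z\;\widetilde{\mu(u)\Delta\beta}.$$
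Each coefficient of $\tilde\Gamma(Z)$ is a linear function of finitely many coefficients of $Z$, with weights in $K[[Y]]$. Thus $\tilde\Gamma$ is defined by linearity on series over $\Omega(\tau)$, and $\widetilde{\Gamma(Z)}=\tilde\Gamma(\tilde Z)$. Put
$$\Xi=\tilde\Gamma(\tilde\alpha H_1)+\sum_i\tilde\xi_i\,H_{\varphi_i}\,\tilde\xi_i'.$$
By (3), (7) and the property of $q\tilde\Phi$ noted at the start, $q\,\Xi(w)$ is a polynomial in $\tau$ for every $w$.

On the other hand, each coefficient of $(1-\tau M)^{-1}$ is a finite sum of alternating products of $j+1$ factors $(1-\tau M_0)^{-1}$ and $j$ factors $\tau M(v)$, for various $j$ and $v$. Since $M_0$ is invertible, it vanishes at $\tau=\infty$. Its poles are inverses of eigenvalues of $M_0$, so they are not roots of $q$. The same two statements hold for $\Xi(w)$. Hence $\Xi(w)$ has no finite pole and vanishes at infinity. We conclude that $\Xi=0$.

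*Step 3: the rank.* The coefficient of $\tau$ in $H_\varphi$ is $C\varphi(M^{-1})R$. Taking this coefficient in $\Xi=0$ gives
$$\widetilde{\Gamma(\alpha E)}=-\sum_i\tilde\xi_i\,C\,\varphi_i(M^{-1})\,R\,\tilde\xi_i'.$$
The right side has small size. The $(1,1)$ entry of the left side has coefficients in $K[[Y]]$ and becomes $\Gamma(\alpha E)$ at $Y=0$. Vanishing of minors is preserved by specialization, so $\Gamma(\alpha E)$ has small rank.

The coefficient of $\tau$ in (3) is
$$\sum_wf(\pi w)y_w=\Gamma(\alpha E)+\sum_i\Bigl(\frac{d\varphi_i}{d\tau}(0)\,\xi_i\xi_i'+\varphi_i(0)\,\xi_iE\xi_i'\Bigr).$$
Its rank is therefore bounded by a small $n_1$. Finally, $f(\pi w)$ is a polynomial in the $z_{ji}$. Specializing these to 0 and 1 turns $\pi$ into any product $p_{i_1}\cdots p_{i_r}$ and does not increase the rank. □

## 6 Deciding Equivalence

**Theorem 6.1** *There is a polynomial $p$ with the following property. If $G,G'$ are proper weighted 2-EMGs over any field and $f_G\ne f_{G'}$, then $f_G(w)\ne f_{G'}(w)$ for some $w$ of length at most $p(|G|+|G'|)$.*

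*Proof.* We may discard letters which occur in neither grammar. By Lemma 3.1 it suffices to find a small $n_2$ such that $f=0$ whenever $f$ vanishes on the strings of length less than $n_2$.

Let $X$ be the tuple in the proof of Lemma 4.3. For $|b|+|c|<n_0$, each series
$$\sum_{x,v}(X_x)_{11}(Y_v)_{ij}\;y_{xbvc}$$
has a representation over $K[\tau,Y]$ of some small size $D$. Take
$$n_2=\max\{sD^2,\ r(s^2+1)+n_1\},$$
and suppose that $f$ vanishes below this length. By Lemma 3.2, the strings of each fixed length contribute zero to
$$\Phi[b,c]_{ij}=\sum_{x,v}(X_x)_{11}(Y_v)_{ij}\,f(xbvc).$$
Hence $\Phi[b,c]=0$ whenever $|b|+|c|<n_0$. By Lemma 5.1 all pairs are tame.

By Lemma 5.3, each series $w\mapsto f(p_{i_1}\cdots p_{i_r}w)$ has rank at most $n_1$. It vanishes for $|w|<n_1$, so it is zero. Thus $f$ vanishes on $P^rF\langle\Sigma\rangle$. It also vanishes on the other summands of (2), whose elements have degree less than $r(s^2+1)$. Therefore $f=0$. □

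**Theorem 6.2** *Given two unambiguous 2-EMGs, it is decidable whether they generate the same language. Given two proper 2-EMGs with rational weights, it is decidable whether $f_G=f_{G'}$. Both problems can be solved in randomized polynomial time with one-sided error, and a distinguishing string is returned whenever inequivalence is reported.*

*Proof.* The first problem is a case of the second. Decidability follows from Theorem 6.1.

Let $f=f_G-f_{G'}$. For each $n\le p(|G|+|G'|)$, consider the commutative polynomial
$$\sum_{a_1,\dots,a_n}f(a_1\cdots a_n)\,x_{1,a_1}\cdots x_{n,a_n}.$$
It is zero exactly when $f$ vanishes on $\Sigma^n$. To evaluate it, fix the border between the components and use dynamic programming over the two head positions. Position $i$ contributes $\sum_ax_{i,a}A_a$ or $\sum_ax_{i,a}B_a$, according to its side of the border. Then add over the $n+1$ borders. At an integer point this takes polynomial time.

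The Schwartz–Zippel test [5, 11, 16] now applies. If the polynomial is nonzero, we find a distinguishing string by fixing its letters one at a time and repeating the test. □

Unambiguity is a hypothesis on the input, and the algorithm does not check it. The weighted statement includes equality of the string probabilities of two proper probabilistic 2-EMGs with rational rule probabilities, whether or not they are ambiguous.

## 7 Deciding Regularity

Lemma 5.3 assumes only tameness, so it applies to some nonzero series as well.

**Lemma 7.1** *If $f$ has finite rank, then its rank is at most $m^r(r|W|+n_1)$.*

*Proof.* In a finite representation of $f$, let $V$ be the matrix of $\pi$. Then $\det(1-\tau V)\,\Phi[b,c]$ is a polynomial in $\tau$. So every pole of $q\,\Phi[b,c]$ is algebraic over $K$. By Lemma 5.1 every such pole is also a root of $\delta$. Hence there are none, and all pairs are tame.

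The rank of $f$ is the dimension of the space of series $w\mapsto f(xw)$ with $x\in F\langle\Sigma\rangle$. In (2), the summands with $j<r$ contribute at most $rm^r|W|$ to this dimension. By Lemma 5.3, the last summand contributes at most $m^rn_1$. □

**Theorem 7.2** *It is decidable whether the language of a given unambiguous 2-EMG is regular.*

*Proof.* Take $F=\mathbb Q$, and let $n_3$ be the computable bound of Lemma 7.1 for $f_G$. If $L(G)$ is regular, then the 0–1 matrix $(f_G(uv))$ has finite rank, and hence rank at most $n_3$. It then has at most $2^{n_3}$ distinct rows, so $L(G)$ has a DFA with at most $2^{n_3}$ states. Each DFA gives an unambiguous 2-EMG with empty second component. Compare $G$ with all DFAs of that size by Theorem 6.2. □

**Example** The finite language $\{zz\mid z\in\{a,b\}^n\}$ has an unambiguous 2-EMG of size $O(n)$, and its rank is at least $2^n$. So the bound of Lemma 7.1 cannot be made polynomial.

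## 8 Application to Learning *t*-Even Grammars

For a pair $t=(t_1,t_2)$ of positive integers, the universal $t$-even grammar $G^T$ of [13] writes $t_i$ letters in component $i$ at each step after the first. It is unambiguous, and every $t$-even language is generated by it with a unique regular control set [13, Section 5]. Theorem 6.2 lets any unambiguous 2-EMG serve as the teacher for Takada's method.

**Corollary 8.1** *Given $t$ and an unambiguous 2-EMG $G$ whose language is $t$-even, a randomized algorithm finds an equivalent $t$-even grammar with probability at least $3/4$. Its time is polynomial in $|G|$, $|G^T|$ and the size of the minimal DFA for the control set.*

*Proof.* Run Angluin's learner [1] on the control set, with the front end of [13, Theorem 5.3]. Answer membership queries by parsing in $G$. A conjectured DFA, used as a control for $G^T$, gives an unambiguous 2-EMG. Compare it with $G$ by Theorem 6.2, reducing the error of the $i$-th comparison to $2^{-i-2}$.

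A distinguishing string has polynomial length. Its unique derivation in $G^T$ is a counterexample for the DFA. Angluin's time bound now gives the result. □

Our method does not settle orders three and higher. There a pole may locate only some of the components, and Proposition 2.1 no longer gives an analogue of Lemma 5.1. Whether equivalence of unambiguous equal matrix grammars is decidable at those orders is left open.

## References

[1] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[2] V. Arvind, A. Chatterjee, and P. Mukhopadhyay. Trading determinism for noncommutativity in Edmonds' problem. In *Proceedings of FOCS*, 2024.

[3] J. Berstel and C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.

[4] H. Derksen and V. Makam. Polynomial degree bounds for matrix semi-invariants. *Advances in Mathematics*, 310:44–63, 2017.

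[5] R. A. DeMillo and R. J. Lipton. A probabilistic remark on algebraic program testing. *Information Processing Letters*, 7:193–195, 1978.

[6] T. V. Griffiths. The unsolvability of the equivalence problem for Λ-free nondeterministic generalized machines. *Journal of the ACM*, 15(3):409–413, 1968.

[7] T. Harju and J. Karhumäki. The equivalence problem of multitape finite automata. *Theoretical Computer Science*, 78(2):347–355, 1991.

[8] O. H. Ibarra. Simple matrix languages. *Information and Control*, 17:359–394, 1970.

[9] G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam. Constructive non-commutative rank computation is in deterministic polynomial time. *Computational Complexity*, 27:561–593, 2018.

[10] V. Makarov. Cocke–Younger–Kasami–Schwartz–Zippel algorithm and relatives. arXiv:2212.03861, 2022.

[11] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27(4):701–717, 1980.

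[12] R. Siromoney. On equal matrix languages. *Information and Control*, 14:135–151, 1969.

[13] Y. Takada. Learning equal matrix grammars and multitape automata with structural information. *RIMS Kôkyûroku*, 731, 1990.

[14] J. Volčič. Matrix coefficient realization theory of noncommutative rational functions. *Journal of Algebra*, 499:397–437, 2018.

[15] J. Worrell. Revisiting the equivalence problem for finite multitape automata. In *Proceedings of ICALP*, 2013. arXiv:1303.6704.

[16] R. Zippel. Probabilistic algorithms for sparse polynomials. In *Proceedings of EUROSAM*, pages 216–226, 1979.
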